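\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of consistency of community detection\\
under degree-corrected stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many community detection methods maximize a function of the sizes of the
communities and of the edge counts between them. Zhao, Levina and Zhu, building
on work of Bickel and Chen, gave general conditions under which such a method is
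consistent for the degree-corrected stochastic block model: weakly if the
expected degree $\lambda_n$ diverges, and strongly if
$\lambda_n/\log n\to\infty$. We give a short, self-contained proof of their
theorem, made of one tail bound and one compactness argument. The proof shows
that the fraction of misclassified nodes is below $\exp(-\kappa\lambda_n)$ for a
constant $\kappa>0$, which gives both kinds of consistency at once. It makes no
use of the second derivatives of the criterion.
\end{abstract}

\section{Introduction}

Dividing the nodes of a network into communities is a basic task of network
analysis, and it is often done by maximizing a criterion over all partitions.
Modularity \cite{NG} is one such criterion. Others are profile likelihoods of the
stochastic block model \cite{HLL}, or of its degree-corrected version \cite{KN},
in which nodes of one community may have different expected degrees. A first
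question about any of them is whether its maximizer finds the true communities
in a large network.

Bickel and Chen \cite{BC} answered this question for a whole class of criteria
under the block model, and Zhao, Levina and Zhu \cite[Theorem 4.1]{ZLZ} extended
the answer to the degree-corrected model. The proof in \cite{ZLZ} starts from
three concentration inequalities. It obtains weak consistency by uniform
approximation, and then strong consistency by a local analysis. An error in the
local analysis, common to both papers, was repaired in \cite{Corr} with a fourth
concentration inequality, a second-order Taylor expansion, and separate
probability estimates for the four resulting terms. Later work has gone further
for particular criteria: see \cite{PV,CL} for Bayesian and likelihood criteria,
\cite{Arts} for the degree-corrected likelihood, and \cite{BGH} for
near-maximizers of modularity. The exact recovery proofs in \cite{PV,CL,Arts}
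also have a global stage followed by a local one. We know of no proof of the
general theorem shorter than the corrected original.

Here we prove the general theorem from two short lemmas. The first says that,
for all labelings not extremely close to the truth, the noise in the edge counts
differs from the noise at the truth by at most a small multiple of the number of
errors. The second is deterministic and says that a labeling with this property
cannot be a maximizer. Two things make the proof short. A single union bound
covers all numbers of errors, so that weak and strong consistency become one
statement. And we never compare the criterion with its population version at a
fine scale, which is what produced the remainder terms in \cite{Corr}. We use
instead that \emph{any nearby table of edge counts and community sizes is exactly
the population table of the true labeling in some nearby block model}, and we
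apply the hypothesis of the theorem to that model.

Several ingredients are borrowed. Bounding differences of the noise by
Bernstein's inequality goes back to \cite{BC,ZLZ}. Counting labelings by their
number of errors is how exponential rates were obtained for a likelihood method
by Zhang and Zhou \cite{ZZ}; see \cite{GMZZ} for such rates with degree
correction. The second lemma opens with the usual consistency argument for
$M$-estimators \cite[Section 5.2]{vdV}, and it is in the spirit of the known
stability of sharp optima \cite{BF,SH}. To our knowledge, the use of the nearby
model is new, as is the exponential rate for general criteria.

Section \ref{sec:model} describes the model and the criteria. Section
\ref{sec:thm} states the theorem and compares its hypotheses with the original
ones, Section \ref{sec:ex} shows by an example why they take this form, and
Section \ref{sec:disc} is a brief discussion. The proofs are in the Appendix,
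and the only nontrivial result they quote is Bernstein's inequality.

\section{The network model and community detection criteria}\label{sec:model}

We use the setting of \cite{ZLZ}. Each of $n$ nodes carries a community label
$c_i\in\{1,\dots,K\}$ and a degree variable $\theta_i$ with possible values
$0\le x_1<\dots<x_M$, where $K$ and $M$ are fixed. The pairs $(c_i,\theta_i)$ are
independent, with $\PP(c_i=a,\theta_i=x_u)=\Pi_{au}$. The quantities
\[
\pi_a=\PP(c_i=a),\qquad \tau_a=\EE[\theta_i\mid c_i=a]
\]
are assumed positive. Given $\bc=(c_i)$ and $\theta=(\theta_i)$, the entries
$A_{ij}$, $i\le j$, of the symmetric adjacency matrix are independent Bernoulli
variables with means $\rho_n\theta_i\theta_jP_{c_ic_j}$, where $P$ is a fixed
symmetric nonnegative matrix. Put $\lambda_n=n\rho_n$ and $\mu_n=n^2\rho_n$. The
scales of $\theta$ and $P$ are normalized in \cite{ZLZ} for identifiability; we
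do not need to normalize them.

For a labeling $\be\in\{1,\dots,K\}^n$, let
\[
O_{kl}(\be)=\sum_{ij}A_{ij}I(e_i=k,\,e_j=l),\qquad
f_k(\be)=\frac1n\sum_iI(e_i=k).
\]
We study criteria of the form
\begin{equation}\label{eq:Q}
Q(\be)=F(Z(\be)),\qquad Z(\be)=\bigl(O(\be)/\mu_n,\;f(\be)\bigr).
\end{equation}
The domain of $F$ is the convex set of pairs $(Y,t)$ in which $Y$ is a symmetric
nonnegative $K\times K$ matrix and $t$ is a probability vector. For instance,
writing $Y_k=\sum_lY_{kl}$, Newman--Girvan modularity corresponds to
$F=\sum_k(Y_{kk}-Y_k^2/\sum_lY_l)$, and the degree-corrected likelihood to
\begin{equation}\label{eq:dc}
F=\sum_{kl}Y_{kl}\log Y_{kl}-2\sum_kY_k\log Y_k .
\end{equation}

Let $|\be-\bc|=\sum_iI(e_i\ne c_i)$, and let
$\operatorname{err}(\be)=\min_\sigma|\be-\sigma(\bc)|$, the minimum being over
permutations $\sigma$ of $\{1,\dots,K\}$. The criterion is \emph{weakly
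consistent} if its maximizer $\hat\bc$ satisfies
$\operatorname{err}(\hat\bc)/n\to0$ in probability, and \emph{strongly
consistent} if $\PP(\operatorname{err}(\hat\bc)=0)\to1$. Throughout, $\|\cdot\|$
is the sum of the absolute values of all entries.

\section{A general theorem on consistency}\label{sec:thm}

The agreement between a labeling and the truth is recorded by the array
\[
R_{kau}(\be)=\frac1n\sum_iI(e_i=k,\,c_i=a,\,\theta_i=x_u).
\]
For any $K\times K\times M$ array $S$, define $\Phi(S)=(H(S),h(S))$ by
\[
H_{kl}(S)=\sum_{abuv}x_ux_vP_{ab}S_{kau}S_{lbv},\qquad h_k(S)=\sum_{au}S_{kau}.
\]
Summing the means of the $A_{ij}$ gives
$\EE[Z(\be)\mid\bc,\theta]=\Phi(R(\be))$. The population criterion is therefore
$G(S)=F(\Phi(S))$, considered on
$\cS=\{S\ge0:\sum_kS_{kau}=\Pi_{au}\text{ for all }a,u\}$. The true labeling
corresponds to $\D_{kau}=\Pi_{au}I(k=a)$, for which
\begin{equation}\label{eq:W}
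\Phi(\D)=(W,\pi),\qquad W_{ab}=\pi_a\pi_b\tau_a\tau_bP_{ab}.
\end{equation}

By a \emph{nearby model} we mean one in which $(\pi,P)$ is replaced by a
probability vector and a symmetric nonnegative matrix $(\bar\pi,\bar P)$ close to
it, while the law of $\theta_i$ given $c_i$ is unchanged. Thus
$\bar\Pi_{au}=\Pi_{au}\bar\pi_a/\pi_a$. The conditions below keep their names
from \cite{ZLZ}, where there is also a condition (b) that we do not need.

\begin{itemize}
\item[($*$)] The maximizers of $G$ on $\cS$ are $\D$ and the arrays obtained from
it by permuting the first index.
\item[(a)] $F$ is continuous, and is Lipschitz in a neighborhood of $(W,\pi)$.
\item[(c)] There is $C>0$ such that the inequality
\begin{equation}\label{eq:c}
\frac{\partial}{\partial s}G\bigl((1-s)\D+sS\bigr)\Big|_{s=0+}\le-C\|S-\D\|
\qquad\text{for all }S\in\cS
\end{equation}
holds in the true model and in all sufficiently nearby models.
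\end{itemize}
The numbering of the true communities is arbitrary, and the conditions are
required for each of the $K!$ numberings. For the usual criteria, which are
invariant under relabeling, it suffices to check one.

\begin{theorem}\label{thm:main}
Let $Q$ have the form \eqref{eq:Q} and satisfy \textup{($*$), (a)} and
\textup{(c)}, and let $\lambda_n\to\infty$. There is a constant $\kappa>0$ such
that, with probability tending to one, every maximizer $\hat\bc$ of $Q$ satisfies
\[
\operatorname{err}(\hat\bc)<n\exp(-\kappa\lambda_n).
\]
Hence $Q$ is weakly consistent. It is strongly consistent if
$\lambda_n\ge\kappa^{-1}\log n$ for large $n$, and in particular if
$\lambda_n/\log n\to\infty$.
\end{theorem}

For smooth criteria, the nearby models need not be checked.

\begin{prop}\label{prop:smooth}
If $F$ is continuously differentiable near $(W,\pi)$ and \eqref{eq:c} holds in
the true model for some $C>0$, then \textup{(c)} holds.
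\end{prop}

These statements contain Theorem 4.1 of \cite{ZLZ}. Condition ($*$) is the same
as there, and (a) weakens the global Lipschitz condition assumed there.
Condition (c) is printed in \cite{ZLZ} with the bound $-C$, for all $\pi$ and
$P$. Since the derivative is positively homogeneous in $S-\D$ and vanishes at
$S=\D$, that bound has to be understood per unit distance, as in \eqref{eq:c};
this is also how the proof in \cite{ZLZ} uses it. The remaining condition (b) of
\cite{ZLZ} concerns the second directional derivatives of $F$ near $(W,\pi)$, and
serves in \cite{Corr} to provide a continuous gradient and a second-order
expansion. If the words ``for all $\pi,P$'' are taken as written, Theorem
\ref{thm:main} applies and (b) is superfluous. If \eqref{eq:c} is assumed only at
the true parameters, or only at normalized ones, then the continuous gradient is
all that is needed, by Proposition \ref{prop:smooth}.

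\section{Example: A criterion with a kink}\label{sec:ex}

This section is not used in the proof. It shows that strong consistency can fail
if one gives up both the nearby models and the continuous gradient. Take $K=2$,
$\theta_i\equiv1$, $\pi=(1/2,1/2)$, $P_{11}=P_{22}=3/2$, $P_{12}=1/2$, and
\[
F(Y,t)=Y_{11}+Y_{22}-2Y_{12}-7|t_1-t_2|.
\]
This function is Lipschitz, and its one-sided second directional derivatives all
vanish. With $r=\|S-\D\|/2\in[0,1]$ and $\Delta=h_1(S)-h_2(S)\in[-1,1]$,
\[
G(S)=\tfrac12(1-2r)^2+\Delta^2-7|\Delta|.
\]
So ($*$) holds, and \eqref{eq:c} holds in the true model with $C=1$. But if
$\lambda_n\to\infty$, then with probability tending to one the true community
sizes differ by at least two and $\sum_{ij}A_{ij}\le3\mu_n/2$. The larger
community then has a node of degree at most $3\lambda_n$. Moving this node gains
$14/n$ in the last term of $F$ and loses at most $12/n$ in the others, so the
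true partition is not a maximizer.

If $7|t_1-t_2|$ is replaced by $(t_1-t_2)^2\sum_{kl}Y_{kl}$, we obtain a multiple
of the Erd\H{o}s--R\'enyi modularity of \cite{ZLZ}. Now $F$ is smooth and
$G(S)=\frac12(1-2r)^2$, so Proposition \ref{prop:smooth} and Theorem
\ref{thm:main} apply.

\section{Summary and discussion}\label{sec:disc}

Weak and strong consistency of criteria of the form \eqref{eq:Q} both follow from
one error bound, whose proof needs only first-order information about $F$. The
local form of (a) has a further use. Van der Pas and van der Vaart \cite{PV}
pointed out that likelihood criteria are not globally Lipschitz. The function
\eqref{eq:dc} does satisfy our (a) when $P$ has positive entries. The likelihood
without degree correction, $\sum_{kl}Y_{kl}\log(Y_{kl}/(t_kt_l))$, is unbounded
as $t_k\to0$ and satisfies neither form of (a); it is treated in \cite{PV,CL}.
Finally, our constant $\kappa$ comes from compactness and is not explicit.
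Explicit thresholds at logarithmic degree, as in \cite{CL,Arts}, take a finer
analysis of the particular criterion.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

We discard the null event that some node has a type $(a,u)$ with $\Pi_{au}=0$.
The noise at a labeling $\be$ is
\[
X(\be)=Z(\be)-\Phi(R(\be)).
\]
Its vector part is zero, and its matrix part is $O(\be)/\mu_n$ minus its
conditional mean. For a given realization of $(A,\bc,\theta)$, call $\be$
\emph{$\eps$-typical} if, under each numbering of the true communities,
\begin{equation}\label{eq:typ}
\be\ne\bc,\qquad \|R(\bc)-\D\|+\|X(\bc)\|\le\eps,\qquad
\|X(\be)-X(\bc)\|\le\eps\,\frac{|\be-\bc|}{n}.
\end{equation}

Let $\cU$ be the set of arrays $U$ such that $\|U\|=1$, $\sum_kU_{kau}=0$,
$U_{kau}\ge0$ for $k\ne a$, and $U_{kau}=0$ when $\Pi_{au}=0$. These are exactly
the unit directions from $\D$ into $\cS$, and they are the same in all nearby
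models. Inequality \eqref{eq:c} says that the right derivative of
$s\mapsto G(\D+sU)$ at zero is at most $-C$ for every $U\in\cU$. Let $J$ be the
Jacobian of the polynomial map $\Phi$ at $\D$. A bar marks the corresponding
objects of a nearby model; note that $\bar J\to J$ as
$(\bar\pi,\bar P)\to(\pi,P)$.

We use Bernstein's inequality in the following form \cite[Chapter 2]{BLM}. If $T$
is a sum of independent centered variables, each bounded by $b$ in absolute
value, and $\operatorname{Var}T\le V$, then
$\PP(|T|\ge y)\le2\exp\{-y^2/(2V+2by/3)\}$ for $y>0$.

\begin{lemma}\label{lem:prob}
Let $\lambda_n\to\infty$. For each $\eps>0$ there is $\kappa>0$ such that, with
probability tending to one, every $\be$ with
$\operatorname{err}(\be)\ge n\exp(-\kappa\lambda_n)$ is $\eps$-typical.
\end{lemma}

\begin{proof}
It suffices to treat one of the $K!$ numberings. By the law of large numbers,
$R(\bc)\to\D$ in probability. Now condition on $(\bc,\theta)$, so that
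$\EE A_{ij}\le B\rho_n$ with $B=x_M^2\max_{ab}P_{ab}$. The entries of $X(\bc)$
are centered with variance at most $4B/\mu_n$, so $X(\bc)\to0$ in probability.

Fix $\be$ with $|\be-\bc|=m\ge1$. Each of the $K^2$ matrix entries of
$\mu_n(X(\be)-X(\bc))$ has the form
\[
T=\sum_{i\le j}w_{ij}(A_{ij}-\EE A_{ij}),\qquad|w_{ij}|\le2,
\]
where $w_{ij}=0$ unless $e_i\ne c_i$ or $e_j\ne c_j$. At most $mn$ terms remain,
so $\operatorname{Var}T\le4Bm\lambda_n$. Put
\[
\eta=\eps/K^2,\qquad 2\kappa=\eta^2/(8B+4\eta/3),\qquad q=\exp(-\kappa\lambda_n).
\]
Bernstein's inequality with $y=\eta m\lambda_n$ gives
\[
\PP\bigl(\|X(\be)-X(\bc)\|>\eps m/n\bigr)\le2K^2q^{2m}.
\]
For $m\ge nq$, the number of labelings with $|\be-\bc|=m$ is at most
$\binom nmK^m\le(3Kn/m)^m\le(3K/q)^m$. The probability that the last inequality
in \eqref{eq:typ} fails for some $\be$ with $|\be-\bc|\ge nq$ is therefore at
most $2K^2\sum_{m\ge1}(3Kq)^m$, which tends to zero.
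\end{proof}

\begin{lemma}\label{lem:det}
Under \textup{($*$), (a)} and \textup{(c)}, there is $\eps>0$ such that, for
every $n$ and every realization, no $\eps$-typical labeling maximizes $Q$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of realizations with $\eps$-typical maximizers
$\be$, along which $\eps\to0$. We suppress the index of the sequence. Passing to
a subsequence, we may assume that $R(\be)$ converges to some $S$.

\emph{Step 1: the limit is the truth.} Since
$\sum_kR_{kau}(\be)=R_{aau}(\bc)\to\Pi_{au}$, we have $S\in\cS$. By
\eqref{eq:typ}, $Z(\be)\to\Phi(S)$ and $Z(\bc)\to\Phi(\D)$. As $Q(\be)\ge Q(\bc)$
and $F$ is continuous, $G(S)\ge G(\D)$. By ($*$), we can renumber the true
communities so that $S=\D$. In this numbering \eqref{eq:typ} and
$Q(\be)\ge Q(\bc)$ still hold, and both $Z(\be)$ and $Z(\bc)$ tend to $(W,\pi)$.

\emph{Step 2: the direction from $Z(\bc)$ to $Z(\be)$.} Put
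\[
d=\frac{2|\be-\bc|}{n}>0,\qquad U=\frac{R(\be)-R(\bc)}{d},\qquad
v=\frac{Z(\be)-Z(\bc)}{d}.
\]
Each misclassified node moves mass $1/n$ from an entry $(a,a,u)$ of $R(\bc)$ to
an entry $(k,a,u)$ with $k\ne a$, so $U\in\cU$. Because $\Phi$ is a polynomial
and both $R(\be)$ and $R(\bc)$ tend to $\D$, we have
$\Phi(R(\be))-\Phi(R(\bc))=d\,JU+o(d)$. By \eqref{eq:typ},
$X(\be)-X(\bc)=o(d)$. Adding the two relations gives
\begin{equation}\label{eq:dir}
\|JU-v\|\to0.
\end{equation}

\emph{Step 3: a nearby model violates \eqref{eq:c}.} The continuous function
$s\mapsto F(Z(\bc)+sv)$ is at least as large at $s=d$ as at $s=0$, so it attains
its minimum over $[0,d]$ at some $s_0<d$. The point $z=Z(\bc)+s_0v$ thus
satisfies
\begin{equation}\label{eq:min}
F(z+sv)\ge F(z)\qquad\text{for all small }s>0.
\end{equation}
It lies between $Z(\bc)$ and $Z(\be)$, so $z\to(W,\pi)$. Write
$z=(\bar W,\bar\pi)$ and define
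\[
\bar P_{ab}=\frac{\bar W_{ab}}{\bar\pi_a\bar\pi_b\tau_a\tau_b}.
\]
By \eqref{eq:W}, $(\bar\pi,\bar P)\to(\pi,P)$, and the model with these
parameters has $\bar\Phi(\bar\D)=z$. Let $L$ be the Lipschitz constant in (a).
Fix a late term of the sequence and let $s\downarrow0$. By (a) and
\eqref{eq:min},
\[
\bar G(\bar\D+sU)-\bar G(\bar\D)=F\bigl(z+s\bar JU+O(s^2)\bigr)-F(z)
\ge-Ls\|\bar JU-v\|-O(s^2).
\]
Dividing by $s$ and applying (c) to this model, we get $C\le L\|\bar JU-v\|$ for
all late terms. The right side tends to zero by \eqref{eq:dir} and
$\bar J\to J$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eps$ from Lemma \ref{lem:det}, and then $\kappa$ from Lemma
\ref{lem:prob}. With probability tending to one, every labeling with at least
$n\exp(-\kappa\lambda_n)$ errors is $\eps$-typical, and so is not a maximizer.
This bound is $o(n)$, which gives weak consistency. If
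$\kappa\lambda_n\ge\log n$, the integer $\operatorname{err}(\hat\bc)$ is less
than one, which gives strong consistency.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
In a nearby model, the derivative of $s\mapsto\bar G(\bar\D+sU)$ at zero is
$\nabla F(\bar\Phi(\bar\D))\cdot\bar JU$. This is continuous in
$(\bar\pi,\bar P)$, uniformly over $U\in\cU$. It is at most $-C$ at $(\pi,P)$,
and hence at most $-C/2$ in a neighborhood.
\end{proof}

\end{document}
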